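# Sampling Set Selection on Arbitrary Graphs Using Maximum-Norm Spectral Proxies: The Sharp Cost of Sampling at Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is lost by observing a smooth graph signal at nodes, rather than through arbitrary linear measurements. The graph is any finite directed graph with nonnegative weights. Signals and their Laplacians are measured in the maximum norm, and a measurement scheme is judged by its cutoff frequency, defined through the first spectral proxy in that norm. We prove that $m$ well-chosen nodes come within a factor $O(\log m/\log\log m)$ of the best $m$ linear measurements, whatever the size of the graph. These nodes admit a linear reconstruction that amplifies noise by at most 2. With $n\ge m$ nodes, and $m\geq 3$, the factor has order
$$1+\frac{\log m}{\log (n/m)+\log\log m}.$$
This order is optimal for all such $m$ and $n$, even on regular unweighted undirected graphs. The proof establishes a duality between sampling sets and interpolation sets. It gives a randomized selection algorithm that uses no eigenvectors and needs a polynomial expected number of arithmetic operations per trial frequency. For undirected graphs we also derive guarantees, with losses that depend on the graph size, for Euclidean spectral proxies and bandlimited signals.

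## I. Introduction

In classical sampling theory, point samples are essentially as informative about a smooth signal as the same number of Fourier coefficients. A sampling theory for graphs has to say whether this survives on an irregular, possibly directed, network. There are two questions. How close can the best $m$ nodes come to the best $m$ measurements of any kind? Can such nodes be found without a Fourier basis?

Anis, Gadde and Ortega [1] introduced a basis-free language for these questions. Given a variation operator $L$ on $N$ nodes, they replace the bandwidth of a signal $x$ by the *spectral proxy* $(\|L^kx\|_2/\|x\|_2)^{1/k}$. They score a set $\mathcal S$ by the least proxy $\Omega_k(\mathcal S)$ of a nonzero signal that vanishes on it, and they select $\mathcal S$ greedily. They ask for an algorithm with an approximation guarantee, and they raise the possibility of adaptive sampling.

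In the Euclidean norm, node samples can be far worse than general measurements. On the complete graph, $m$ samples give $\Omega_1(\mathcal S)=\sqrt{mN}$, whereas measuring the mean alone gives cutoff $N$. We show that in the maximum norm the dependence on $N$ disappears on every graph, and we determine the order of the loss that remains.

### A. Related work

*1) Graph signal sampling.* Uniqueness sets for bandlimited graph signals were introduced in [2]. The methods of [3], [4], [5] select nodes using eigenvectors, while [1], [7], [8] avoid them. Random sampling [6] embeds an $r$-dimensional bandlimited space of an undirected graph in a weighted Euclidean norm with $O(r\log r)$ samples. Aggregated measurements are proposed in [9]. For an undirected graph with eigenvalues $\lambda_1\le\dots\le\lambda_N$, rank-revealing factorizations [10] give exactly $m$ nodes with
$$\Omega_k(\mathcal S)\ge \lambda_{m+1}\,(1+m(N-m))^{-1/(2k)}. \tag{1}$$

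*2) Recovery in the maximum norm.* The comparison of function values with general measurements is surveyed in [11]. For an arbitrary class of functions, $n$ samples match $m$ linear measurements up to a factor $m+1$ if $n=m$ [12], a factor $O(\sqrt m)$ if $n=2m$ [13], and a constant if $n=9^m$ [14]. These are the closest earlier bounds we know that apply to our problem. For unit balls of reproducing kernel Hilbert spaces, the sharp factor is $(n+1)/(n-m+1)$ [15]. The class considered here is not a Hilbert ball.

*3) Borrowed techniques.* The opposition of sampling and interpolation is classical [16], and diffusion distances appear in [17]. Controlling a random walk by entropy increments follows [18], [19]. Lemma 2 uses disjointification in the manner of Rosenthal [20], and Lemma 6 is a soft-covering argument in the sense of Wyner [21]. The sketches in Algorithm 1 come from [22], [23].

### B. Contributions of this work

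For $1\le m\le n$, put
$$b=\frac nm(1+\log m),\qquad \rho(m,n)=1+\frac{\log m}{1+\log b}. \tag{2}$$
Our results for the maximum norm are as follows.

1. On every directed graph with nonnegative weights, $n$ node samples match $m$ linear measurements up to a factor $O(\rho(m,n))$. The comparison includes deterministic adaptive schemes. The factor is $O(\log m/\log\log m)$ with no oversampling, and $O(1/t)$ for $n\geq m^{1+t}$, $0<t\le1$ (Theorem 1 and Corollary 1).
2. The order $\rho(m,n)$ cannot be improved for any $m\le n$ (Theorem 2).
3. The proof gives an algorithm that approximates the best cutoff of $m$ nodes within $O(\rho(m,m))$, respects the budget, and certifies its output. A simpler algorithm achieves $O(\log N)$ using $O(\log N)$ linear solves per trial frequency (Section IV-E).

For the Euclidean criterion of [1] on undirected graphs, the same set has approximation ratio $O(kN^{1/(2k)}\rho(m,m)\log N)$ for all $k$ at once (Corollary 2). For fixed $k$, this replaces the power of $m$ in (1) by logarithms.

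Section II fixes the setting and Section III states the results. Section IV constructs the sampling sets, Section V gives the extremal graphs, and Section VI concludes.

## II. Background

### A. Notation

The graph has node set $\mathcal V=\{1,\dots,N\}$ and an entrywise nonnegative weight matrix $W$, which need not be symmetric. The restriction of $x\in\mathbb R^N$ to $\mathcal S$ is $x_{\mathcal S}$. **An unmarked norm $\|\cdot\|$ is the maximum norm**, or the operator norm it induces.

A *measure* is a nonnegative row vector $\nu$. We write $|\nu|$ for its total mass, $\nu(\mathcal A)$ for the mass of a set, and $\nu(g)=\sum_y\nu(y)g(y)$. Row $v$ of a stochastic matrix $P$ is the measure $P_v$, and $P(v,\mathcal A)=P_v(\mathcal A)$. Inequalities, maxima, minima and positive parts of vectors are entrywise. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants.

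### B. Variation operators

Throughout,
$$L=\operatorname{diag}(W\mathbf 1)-W .$$
This covers the combinatorial and random walk Laplacians. For $t\ge0$, the matrices $e^{-tL}$ and $K_t=(I+tL)^{-1}=\int_0^\infty e^{-s}e^{-stL}ds$ are row stochastic. Since $I-K_t=tK_tL$, for $t>0$ we have
$$\|x-K_tx\|\le t\|Lx\|,\qquad \|LK_t\|\le 2/t. \tag{3}$$

An operator with nonpositive off-diagonal entries and a positive null vector $u$ takes this form after conjugation by $\operatorname{diag}(u)$. Theorem 1 then applies to it in the norm $\max_v|x(v)|/u(v)$. On strongly connected graphs, this includes the symmetric normalized, adjacency-based and directed random walk operators listed in [1].

### C. Notions of cutoff frequency

For $\mathcal S\ne\mathcal V$ and $1\leq m<N$, define
$$\Omega^\infty_k(\mathcal S)=\min_{x\ne0,\ x_{\mathcal S}=0}\left(\frac{\|L^kx\|}{\|x\|}\right)^{1/k},\qquad
\Lambda_{m,k}=\sup_{A\in\mathbb R^{m\times N}}\ \min_{x\ne0,\ Ax=0}\left(\frac{\|L^kx\|}{\|x\|}\right)^{1/k}.$$
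We write $\Omega^\infty=\Omega_1^\infty$ and $\Lambda_m=\Lambda_{m,1}$. Thus $\Lambda_m$ is the best cutoff that $m$ linear measurements can reach. For symmetric $L$, its Euclidean counterpart is $\lambda_{m+1}$, by the Courant–Fischer theorem.

## III. Sampling theory in the maximum norm

### A. Sampling, interpolation and stability

**Definition 1.** A set $\mathcal S$ is a *sampling set at frequency* $\gamma>0$ if
$$\|x\|\le 2\|x_{\mathcal S}\|+\|Lx\|/\gamma\quad\text{for all }x\in\mathbb R^N. \tag{4}$$

**Definition 2.** A set $\mathcal I$ is an *interpolation set at frequency* $\gamma\ge0$ if there is a linear map $E:\mathbb R^{\mathcal I}\to\mathbb R^N$ with $(Ey)_{\mathcal I}=y$ and $\|LEy\|\le\gamma\|y\|$ for all $y$. Let $\Gamma_m$ be the least frequency at which some $m+1$ nodes form an interpolation set.

Subsets of interpolation sets are interpolation sets. A sampling set $\mathcal S\neq\mathcal V$ at frequency $\gamma$ has $\Omega^\infty(\mathcal S)\ge\gamma$. If $|\mathcal I|=m+1$, the range of $E$ meets the kernel of every $m\times N$ matrix nontrivially, and $\|Ey\|\ge\|y\|$. Therefore
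$$\max_{|\mathcal S|\le m}\Omega^\infty(\mathcal S)\le\Lambda_m\le\Gamma_m. \tag{5}$$

These quantities govern reconstruction. Consider all deterministic methods that observe either $m$ adaptively chosen linear measurements of $x$, or the value of a continuous map $\mathbb R^N\to\mathbb R^m$, and then apply any decoder. Let $e_m$ be the infimum of their worst-case maximum-norm errors over $\{x:\|Lx\|\le1\}$.

**Proposition 1.** *(i) $e_m\ge1/\Gamma_m$.*

*(ii) If $\mathcal S$ is a sampling set at frequency $\gamma$, there is a linear map $R$ such that, for every signal $x$ and noise vector $w$,*
$$\|x-R(x_{\mathcal S}+w)\|\le 2\|w\|+\|Lx\|/\gamma .$$

*Proof.* (i) Take $E$ for an interpolation set of size $m+1$ at a frequency $\gamma>0$. We claim that $Ey$ and $-Ey$ give the same observations for some $y$ with $\|y\|=1/\gamma$. For an adaptive method, choose $Ey$ in the kernel of the measurements that it makes on the zero signal. For a continuous map, use the Borsuk–Ulam theorem. Both signals belong to the class, and the error on one of them is at least $1/\gamma$.

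(ii) Fix a node $v$. By (4) and the Hahn–Banach theorem, $x(v)=r_v^\top x_{\mathcal S}+t_v^\top Lx$ for all $x$, where $\|r_v\|_1\le2$ and $\|t_v\|_1\le1/\gamma$. Let $R$ have rows $r_v^\top$. Each row can be found by linear programming. ∎

### B. The best sampling set for a given budget

The main theorem reverses (5).

**Theorem 1 (Sampling or interpolation).** *Let $W\ge0$, $1\le m\le n<N$ and $\omega>0$. At least one of the following holds.*

- **(I)** *Some $m+1$ nodes form an interpolation set at frequency $16000\,\omega$.*
- **(S)** *Some set of at most $n$ nodes is a sampling set at frequency $c\,\omega/\rho(m,n)$.*

**Theorem 2 (Optimality).** *For all $1\le m\le n$ there is a regular, unweighted, undirected graph, not necessarily connected, with $N>n$ and $\Lambda_m>0$, on which every set of at most $n$ nodes satisfies*
$$\Omega^\infty(\mathcal S)\le 320\,\Lambda_m/\rho(m,n).$$

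The theorems are proved in Sections IV and V. If $\Gamma_m=0$, then all quantities in (5) vanish and $e_m=\infty$. Otherwise (I) fails at $\omega=\Gamma_m/32000$, and Proposition 1 gives the following.

**Corollary 1.** *If $\Gamma_m>0$ and $m\le n<N$, there is a sampling set $\mathcal S$ of at most $n$ nodes at frequency $c\,\Gamma_m/\rho(m,n)$. It satisfies $\Omega^\infty(\mathcal S)\ge c\Lambda_m/\rho(m,n)$, and it admits a linear reconstruction with*
$$\|x-R(x_{\mathcal S}+w)\|\le2\|w\|+C\rho(m,n)\,e_m\,\|Lx\|.$$

The same set also serves for proxies of higher order.

**Corollary 2.** *Let $\Gamma_m>0$ and $\rho=\rho(m,m)$, and let $\mathcal S$ be the set of Corollary 1 with $n=m$.*

*(i) For all $k\ge1$, $\ \Omega_k^\infty(\mathcal S)\ge c\Lambda_{m,k}/(k^2\rho)$.*

*(ii) If $W$ is symmetric, then for all $k\geq1$ the Euclidean cutoff satisfies*
$$\Omega_k(\mathcal S)\ge \frac{c\,\lambda_{m+1}}{k\,N^{1/(2k)}\rho\log N},$$
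*whereas no set of $m$ nodes has Euclidean cutoff above $\lambda_{m+1}$.*

*(iii) If $W$ is symmetric, every signal of bandwidth at most $c\lambda_{m+1}/(\rho\log^2N)$ satisfies $\|x\|\le4\|x_{\mathcal S}\|$.*

*Proof.* We use Proposition 4 in the Appendix. Its first two parts give $\Omega^\infty(\mathcal S)\le4ek\,\Omega_k^\infty(\mathcal S)$ and $\Lambda_{m,k}\le4k\Gamma_m$, which prove (i).

By its third part, $\mathcal S$ is a sampling set at frequency $c\lambda_{m+1}/(\rho\log N)$ when $W$ is symmetric. Its first part also gives
$$\frac{\|Lx\|}{\|x\|}\le4ek\,N^{1/(2k)}\left(\frac{\|L^kx\|_2}{\|x\|_2}\right)^{1/k}.$$
This proves the lower bound in (ii). The upper bound is the Courant–Fischer theorem.

For a signal of bandwidth $\nu$, the choice $k=\lceil\log N\rceil$ gives $\|Lx\|\le C\nu\log N\,\|x\|$. Under the hypothesis of (iii), the last term of (4) is then at most $\|x\|/2$. ∎

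## IV. Sampling set selection using diffusion

We first sample the places where a diffusion on the graph settles. An entropy bound shows that this alone costs a logarithmic factor. To obtain the sharp factor, we spend the remaining budget on random nodes in the region where the diffusion keeps moving.

### A. Test signals

Fix $\omega>0$ and an integer $T\ge2$, and put
$$\varepsilon=\tfrac1{200},\qquad\eta=\tfrac1{2000},\qquad P=K_{1/\omega},\qquad Q=K_{T/\omega},\qquad \xi_v=Q_v .$$
Let $X_0,X_1,\dots$ be the Markov chain with transition matrix $P$. The matrices $P$ and $Q$ commute, and
$$Q=\tfrac1TP+\left(1-\tfrac1T\right)PQ .$$
Hence each $\xi_v$ is a convex combination of rows of $P$, and
$$\xi_u-\sum_wP(u,w)\xi_w\le P_u/T. \tag{6}$$
Also, $(1-1/T)^j\xi_{X_j}$ is a nonnegative supermartingale in each coordinate. Since $(1-1/T)^T\ge1/4$, every stopping time $\sigma$ satisfies
$$\mathbb E_v[\xi_{X_\sigma};\ \sigma\le T]\le4\xi_v. \tag{7}$$

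Call $\psi$ an *$\mathcal S$-test* if $\psi=Qg$ for some $g\in[0,1]^N$ and $\psi\ge1/5$ on $\mathcal S$. By (7), if a test is at least $\alpha$ on a set $\mathcal A$, then
$$\psi(v)\ge\tfrac\alpha4\,\Pr\nolimits_v(\text{the chain visits }\mathcal A\text{ by time }T). \tag{8}$$

**Lemma 1.** *Let $0<\alpha\le1/20$. If every $\mathcal S$-test is at least $\alpha$ at every node, then $\mathcal S$ is a sampling set at frequency $2\alpha\omega/T$.*

*Proof.* Suppose that $x$ violates (4), and scale it so that $x(v)=\|x\|=1$ for some $v$. Then $\|x_{\mathcal S}\|<1/2$, and (3) gives $\|x-Qx\|<2\alpha\le1/10$. So $\psi=Q(\mathbf 1-x)/2$ is an $\mathcal S$-test with $\psi(v)<\alpha$, a contradiction. ∎

### B. Nets and envelopes

Define the diffusion distance and the mean displacement by
$$d(u,v)=\tfrac12\|\xi_u-\xi_v\|_1=|(\xi_u-\xi_v)_+|,\qquad \delta(u)=\sum_wP(u,w)\,d(u,w).$$

**Definition 3.** A set $\mathcal S_0$ is a *net* if:

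- (N1) $\delta(i)\le2\varepsilon$ for all $i\in\mathcal S_0$;
- (N2) $d(i,i')>16\varepsilon$ for distinct $i,i'\in\mathcal S_0$;
- (N3) every node with $\delta(v)\le\varepsilon$ lies in $\mathcal B=\{v: d(v,i)\le20\varepsilon\text{ for some }i\in\mathcal S_0\}$.

A maximal subset of $\{\delta\le\varepsilon\}$ satisfying (N2) is a net, possibly empty. Fix a net. The balls $\mathcal B_i=\{u:d(u,i)\le8\varepsilon\}$, $i\in\mathcal S_0$, are disjoint, and Markov's inequality gives $P(i,\mathcal B_i)\ge3/4$. Tests are 1-Lipschitz for $d$, so
$$\text{every }\mathcal S_0\text{-test is at least }1/10\text{ on }\mathcal B. \tag{9}$$

If (I) fails, the rows of $P$ nearly fit under one measure of small mass. The next lemma also deducts the nodes already used, which is what allows $n=m$.

**Lemma 2 (Envelope).** *Suppose that (I) fails. Let $\mathcal J\subseteq\mathcal S_0$ and $\mathcal B_{\mathcal J}=\bigcup_{i\in\mathcal J}\mathcal B_i$. Let $\mathcal F$ be a set of nodes $v$ with $P(v,\mathcal B_{\mathcal J})\le\eta/4$. Then $|\mathcal J|\le m$, and there is a measure $\mu$ with*
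$$|\mu|\le16(m-|\mathcal J|)/\eta,\qquad |(P_v-\mu)_+|\le2\eta\quad(v\in\mathcal F).$$

*Proof.* For $\mathcal U\subseteq\mathcal F$, let $\mu_{\mathcal U}=\max_{u\in\mathcal U}P_u$, with $\mu_\emptyset=0$. Start from $\mathcal U=\emptyset$. Add a node whenever this raises $|\mu_{\mathcal U}|$ by more than $2\eta$, and delete one whenever this lowers it by less than $\eta$. Each move raises $|\mu_{\mathcal U}|-\frac32\eta|\mathcal U|$ by at least $\eta/2$, so there are at most $2N/\eta$ moves. The final $\mu=\mu_{\mathcal U}$ satisfies the second inequality, and $|\mu|\le|\mathcal U|$.

It remains to bound $|\mathcal U|$. The sets
$$\mathcal A_u=\{y\notin\mathcal B_{\mathcal J}:P(u,y)>\mu_{\mathcal U\setminus\{u\}}(y)\},\qquad u\in\mathcal U,$$
are disjoint. Since no deletion is possible, $P(u,\mathcal A_u)\ge3\eta/4$.

Retain each $u\in\mathcal U$ independently with probability $\eta/8$. Given that $u$ is retained, the sum of $P(u,\mathcal A_{u'})$ over the other retained nodes $u'$ has mean at most $\eta/8$. Discard every $u$ for which this sum exceeds $\eta/4$. By Markov's inequality, at least $\eta|\mathcal U|/16$ nodes survive on average. Fix an outcome in which the set $\mathcal U'$ of survivors is at least this large.

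Let $\mathcal I=\mathcal J\cup\mathcal U'$. This union is disjoint because $\mathcal J\cap\mathcal F=\emptyset$. Put $\mathcal A_i=\mathcal B_i$ for $i\in\mathcal J$, and let $\Pi$ have columns $\mathbf 1_{\mathcal A_i}$, $i\in\mathcal I$. Then $\|\Pi\|\le1$.

Consider the square matrix $(P\Pi)_{\mathcal I}$ formed by the rows in $\mathcal I$. Its diagonal entry exceeds the rest of its row sum by at least $1/2$ in rows of $\mathcal J$, and by at least $\eta/4$ in rows of $\mathcal U'$. Its inverse therefore has norm at most $4/\eta$. By (3), the map
$$E=P\Pi\,\big((P\Pi)_{\mathcal I}\big)^{-1} \tag{10}$$
interpolates on $\mathcal I$ at frequency $8\omega/\eta=16000\,\omega$. Since (I) fails, $|\mathcal J|+\eta|\mathcal U|/16\le m$. ∎

### C. Entropy bounds

For measures with the same support, define
$$\mathrm{KL}(\nu'\,\|\,\nu)=\sum_y\int_{\nu(y)}^{\nu'(y)}(\nu'(y)-r)\,\frac{dr}r .$$
Each term is nonnegative. For $D>1$,
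$$\mathrm{KL}(\nu'\|\nu)\ge\frac{|(\nu-\nu')_+|^2}{2|\nu|},\qquad \mathrm{KL}(\nu'\|\nu)\ge|(\nu'-D\nu)_+|\log D. \tag{11}$$
For the first bound, use $1/r\ge1/\nu(y)$ where $\nu'(y)<\nu(y)$, and apply the Cauchy–Schwarz inequality. For the second, integrate only over $[\nu(y),D\nu(y)]$ where $\nu'(y)>D\nu(y)$.

**Lemma 3.** *Let $\theta$ be a measure, let $0<a<1$, and put $\bar\xi_v=\min(\theta,\max(a\theta,\xi_v))$. From any starting node,*
$$\mathbb E\sum_{j=0}^{T-1}\mathrm{KL}(\bar\xi_{X_{j+1}}\|\bar\xi_{X_j})\le2\log(1/a).$$

*Proof.* Omitting coordinates with $\theta(y)=0$, put
$$\Phi(u)=\sum_y\int_{a\theta(y)}^{\theta(y)}(\xi_u(y)-r)_+\frac{dr}r,\qquad \varphi_u(y)=\int_{a\theta(y)}^{\theta(y)}\mathbf 1\{r<\xi_u(y)\}\frac{dr}r .$$
Both take values in $[0,\log(1/a)]$. The expression
$$(t'-r)_+-(t-r)_+-\mathbf 1\{r<t\}(t'-t)$$
equals $|t'-r|$ for $r$ between $t$ and $t'$, and is zero otherwise. Take $t=\xi_u(y)$ and $t'=\xi_w(y)$. Within the range of integration, the contributing $r$ are those between $\bar\xi_u(y)$ and $\bar\xi_w(y)$, and there $|t'-r|\ge|\bar\xi_w(y)-r|$. Hence
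$$\Phi(w)-\Phi(u)\ge\mathrm{KL}(\bar\xi_w\|\bar\xi_u)+\xi_w(\varphi_u)-\xi_u(\varphi_u).$$
By (6), the mean of $\xi_w(\varphi_u)-\xi_u(\varphi_u)$ over $w\sim P_u$ is at least $-\log(1/a)/T$. Summing over the $T$ steps proves the claim. ∎

For a measure $\theta$ and $D\ge2$, define
$$\mathcal R(\theta)=\{u\notin\mathcal B:\ |(\xi_u-\theta)_+|\le4\eta\},\qquad h(D)=32\,\varepsilon^{-2}\log(D/\eta).$$
Call a pair $(u,w)$ *gentle* if $|(\xi_w-D\xi_u)_+|\le4\eta$.

**Lemma 4.** *The following hold from any starting node.*

*(i) If $|\theta|\le D$, the expected number of $j<T$ with $X_j\in\mathcal R(\theta)$ is at most $h(D)$.*

*(ii) If (I) fails, the expected number of $j<T$ for which $(X_j,X_{j+1})$ is not gentle is at most $C(1+\log m/\log D)$.*

*Proof.* (i) Use Lemma 3 with $a=\eta/D$. Entrywise,
$$(\xi_u-\xi_w)_+\le(\bar\xi_u-\bar\xi_w)_++(\xi_u-\theta)_++a\theta .$$
Let $u\in\mathcal R(\theta)$. The last two terms have total mass at most $5\eta=\varepsilon/2$, while $\delta(u)>\varepsilon$ by (N3). So $|(\bar\xi_u-\bar\xi_w)_+|$ has mean at least $\varepsilon/2$ over $w\sim P_u$. As $|\bar\xi_u|\le2$, (11) and Jensen's inequality show that $\mathrm{KL}(\bar\xi_w\|\bar\xi_u)$ has mean at least $\varepsilon^2/16$. Lemma 3 now gives the bound.

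(ii) Lemma 2, with $\mathcal J=\emptyset$ and $\mathcal F=\mathcal V$, gives a measure $\theta$ of mass at most $16m/\eta$. Since each $\xi_w$ is a convex combination of rows of $P$, we have $|(\xi_w-\theta)_+|\le2\eta$ for all $w$. Take $a=\eta^2/(16mD)$. Entrywise,
$$(\xi_w-D\xi_u)_+\le(\bar\xi_w-D\bar\xi_u)_++(\xi_w-\theta)_++Da\theta .$$
If $(u,w)$ is not gentle, the first term on the right has mass greater than $\eta$. Then $\mathrm{KL}(\bar\xi_w\|\bar\xi_u)\ge\eta\log D$ by (11). By Lemma 3, the expected count is at most $2\log(16mD/\eta^2)/(\eta\log D)$. ∎

Part (i) already gives a weaker form of the duality.

**Proposition 2.** *Every set satisfying (N1) and (N2) is an interpolation set at frequency $4\omega$. If $T\ge2h(N)$, every net is also a sampling set at frequency $\omega/(40T)$.*

*Proof.* For the first claim, use (10) with the balls $\mathcal B_i$ alone. The inverse there has norm at most 2.

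For the second, apply Lemma 4(i) to the all-ones measure, for which $\mathcal R(\theta)=\mathcal V\setminus\mathcal B$. From any node, the chain visits $\mathcal B$ before time $T$ with probability at least $1/2$. By (8) and (9), every $\mathcal S_0$-test is at least $1/80$ everywhere. Apply Lemma 1. ∎

### D. Completing the net

Assume from now on that (I) fails. With $b$ and $\rho=\rho(m,n)$ as in (2), set
$$D=2b^{1/8},\qquad M=16h(D),\qquad T=\lceil C_1\rho\rceil .$$
We have $\log D\ge(1+\log b)/8$, $M\le C(1+\log b)$ and $(n/m)\rho\ge b/(1+\log b)$. We can therefore fix the absolute constant $C_1$ so large that the bound in Lemma 4(ii) is at most $T/8$ and
$$\frac nm\cdot\frac T{MD}\ge\frac{96000}\eta\sqrt b. \tag{12}$$

Take a net $\mathcal S_0$ for this $T$, and put
$$p=|\mathcal S_0|,\qquad\mathcal F_0=\{v\notin\mathcal B:P(v,\mathcal B)\le\eta/4\}.$$
By (8) and (9), every $\mathcal S_0$-test is at least $\eta/160$ outside $\mathcal F_0$. Lemma 2 with $\mathcal J=\mathcal S_0$ gives $p\le m$ and a measure $\mu$ with
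$$|\mu|\le16(m-p)/\eta,\qquad|(P_v-\mu)_+|\le2\eta\quad(v\in\mathcal F_0). \tag{13}$$

Say that $v$ *lingers in* $\mathcal F\subseteq\mathcal F_0$ if $\Pr_v(X_0,\dots,X_T\in\mathcal F)\ge1/2$. Nodes that do not linger are handled by (8). For a lingering node $v$, we fit many small pieces of other diffusions under a multiple of $\xi_v$.

**Lemma 5.** *Suppose that $v$ lingers in $\mathcal F\subseteq\mathcal F_0$. For $i\in\mathcal F$ there are numbers $z_i\in[0,M]$ and measures $\xi_i'\le\xi_i$ with $|\xi_i'|\ge1-4\eta$, such that*
$$\sum_i\mu(i)z_i\ge T/8,\qquad \sum_i\mu(i)z_i\xi_i\le4T\xi_v,\qquad z_i\xi_i'\le4MD\,\xi_v. \tag{14}$$

*Proof.* Let $q(u,i)=\min(1,P(u,i)/\mu(i))$ if $i\in\mathcal F$, $\mu(i)>0$ and $(u,i)$ is gentle. Otherwise let $q(u,i)=0$. Start the chain at $v$, and put $Z_i=\sum_{j<T}q(X_j,i)$.

*First moment.* For $u\in\mathcal F$, (13) shows that $\sum_i\mu(i)q(u,i)$ is at least the probability of a gentle step from $u$ into $\mathcal F$, minus $2\eta$. On average, at least $T/2$ steps have both ends in $\mathcal F$, and at most $T/8$ steps are not gentle. Thus
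$$\sum_i\mu(i)\,\mathbb EZ_i\ge T/2-T/8-2\eta T\ge T/4 .$$

*Second moment.* If $q(u,i)>0$, then $i\in\mathcal R(D\xi_u)$. So, for $j\le j'<T$,
$$\sum_i\mu(i)\,q(X_j,i)\,q(X_{j'},i)\le P\big(X_{j'},\mathcal R(D\xi_{X_j})\big).$$
Condition on $X_j$ and sum over $j'$. The mean of the right side is the expected number of visits of $X_{j+1},\dots,X_T$ to $\mathcal R(D\xi_{X_j})$. This is at most $h(D)$, by Lemma 4(i) applied from $X_{j+1}$. Therefore
$$\sum_i\mu(i)\,\mathbb EZ_i^2\le2Th(D)=MT/8 .$$

*The weights.* Let $\pi_i=\Pr(Z_i>0)$. Put $z_i=\mathbb EZ_i$ if $\mathbb EZ_i\le M\pi_i$, and $z_i=0$ otherwise. In the latter case,
$$\mathbb EZ_i^2\ge(\mathbb EZ_i)^2/\pi_i\ge M\,\mathbb EZ_i .$$
Such indices contribute at most $T/8$ to the first moment, which proves the first inequality in (14). The second follows from (7) and
$$\mu(i)z_i\le\sum_{j=1}^T\Pr(X_j=i).$$

If $\pi_i=0$, take $\xi_i'=\xi_i$. Otherwise let $\sigma$ be the first time with $q(X_\sigma,i)>0$, and put
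$$\xi_i'=\mathbb E\big[\min(\xi_i,D\xi_{X_\sigma})\ \big|\ \sigma<T\big].$$
Gentleness gives $|\xi_i'|\ge1-4\eta$. By (7), $\pi_i\xi_i'\le4D\xi_v$. Since $z_i\le M\pi_i$, the third inequality follows. ∎

**Lemma 6 (One round of sampling).** *Let $\mathcal F\subseteq\mathcal F_0$ have $\mu(\mathcal F)>0$, and let $s$ be an integer with*
$$\kappa:=\frac{sT}{\mu(\mathcal F)MD}\ge1280 .$$
*There are sets $\mathcal S',\mathcal F'\subseteq\mathcal F$, with $|\mathcal S'|\le s$ and $\mu(\mathcal F')\le4e^{-\kappa/64}\mu(\mathcal F)$, that have the following property. Every $\mathcal S'$-test that is at least $\alpha$ outside $\mathcal F$ is at least $\min(\alpha/8,1/3840)$ outside $\mathcal F'$.*

*Proof.* Let $\mathcal S'$ consist of independent draws $i_1,\dots,i_s$ from $\mathcal F$, with probabilities proportional to $\mu$. Put $\tau=sT/\mu(\mathcal F)=\kappa MD$. Fix a lingering node $v$, take its weights from Lemma 5, and set
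$$\Sigma=\sum_lz_{i_l},\qquad Y=\sum_lz_{i_l}\xi'_{i_l}.$$
Call $v$ *covered* if
$$\Sigma\ge\tau/16\quad\text{and}\quad|(Y-12\tau\xi_v)_+|\le\tau/320 .$$

The terms of $\Sigma$ lie in $[0,M]$, and $\mathbb E\Sigma\ge\tau/8$. By the Chernoff bound, the first condition fails with probability at most $e^{-\tau/(64M)}\le e^{-\kappa/64}$.

If $\xi_v(y)=0$, then $Y(y)=0$. Otherwise, (14) shows that $U=Y(y)/(4MD\xi_v(y))$ is a sum of independent $[0,1]$-valued variables with total mean at most $\kappa$. Hence
$$\mathbb E(U-3\kappa)_+\le\mathbb Ee^{U-3\kappa}\le e^{(e-1)\kappa-3\kappa}\le e^{-\kappa}.$$
Multiplying by $4MD\xi_v(y)$ and summing over $y$ gives $\mathbb E|(Y-12\tau\xi_v)_+|\le4MDe^{-\kappa}$. So the second condition fails with probability at most $1280e^{-\kappa}/\kappa\le e^{-\kappa}$.

Let $\mathcal F'$ be the set of lingering nodes that are not covered. Then $\mathbb E\mu(\mathcal F')\le2e^{-\kappa/64}\mu(\mathcal F)$, so the required mass bound holds with probability at least $1/2$.

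Now let $\psi=Qg$ be a test as in the statement. If $v$ does not linger, (8) gives $\psi(v)\ge\alpha/8$. If $v$ is covered, we use $\xi'_{i_l}(g)\ge1/5-4\eta\ge1/10$ to obtain
$$\tau/160\le Y(g)\le12\tau\,\psi(v)+\tau/320 .$$
Thus $\psi(v)\ge1/3840$. ∎

*Proof of Theorem 1.* We continue to assume that (I) fails. We show that at most two rounds leave a set in which no node lingers. By (13),
$$\text{no node lingers in a set }\mathcal F\subseteq\mathcal F_0\text{ with }\mu(\mathcal F)<1/4, \tag{15}$$
because a lingering node has $1/2\le P(v,\mathcal F)\le\mu(\mathcal F)+2\eta$.

Suppose first that $p=m$. Then $\mu=0$, so no node lingers in $\mathcal F_0$.

Suppose next that $p<m$ and $n-p=1$. Then $n=m$ and $|\mu|\le16/\eta$. A node lingering in $\mathcal F_0$ would give $T/8\le16M/\eta$ by (14), contradicting (12).

In the remaining case, $p<m$ and $n-p\ge2$. Put $s=\lfloor(n-p)/2\rfloor\ge(n-p)/3$. Apply Lemma 6 to $\mathcal F_0$ to obtain $\mathcal F_1$, and then to $\mathcal F_1$ to obtain $\mathcal F_2$, stopping early if (15) applies. Since $(n-p)/(m-p)\ge n/m$, (12) and (13) show that the parameters of the two rounds satisfy
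$$\kappa_0\ge2000\sqrt b,\qquad \kappa_1\ge\tfrac14\kappa_0e^{\kappa_0/64}\ge\kappa_0^2/256\ge15625\,(1+\log m).$$
It follows that $\mu(\mathcal F_2)\le4e^{-\kappa_1/64}\cdot16m/\eta<1/4$, so no node lingers in $\mathcal F_2$.

In every case, let $\mathcal S$ be the union of $\mathcal S_0$ and any nodes drawn. Then $|\mathcal S|\le n$. An $\mathcal S$-test is at least $\eta/160$ outside $\mathcal F_0$. Each round costs a factor 8 in this bound. A final application of (8), to the set in which no node lingers, costs another factor 8. So every $\mathcal S$-test is at least $\eta/(160\cdot8^3)$ everywhere. Lemma 1 and $T\le C\rho$ give (S). ∎

### E. Complexity and implementation

We count exact arithmetic operations.

*The sharp algorithm.* The proof used the failure of (I) only through two applications of Lemma 2. Each application produces either the envelope or an interpolation set of more than $m$ nodes, and its random choice can be made by conditional expectations. The quantities $\mathbb EZ_i$, $\pi_i$ and $\xi_i'$ are computed by $T$ steps of dynamic programming. Each round of Lemma 6 can therefore be checked, and it succeeds with probability at least $1/2$. For a given $\omega$, we obtain a set witnessing (I) or (S) in an expected number of operations polynomial in $N$.

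Suppose that $\Gamma_m>0$. Start at $\omega=C\rho\|L\|$, where (S) is impossible because $\Omega^\infty(\mathcal S)\le\|L\|$. Halve $\omega$ until a sampling set is returned. This takes $O(\log(2\rho\|L\|/\Gamma_m))$ trials. The interpolation set from the preceding trial certifies that $\Gamma_m\le32000\,\omega$. So the output satisfies Corollary 1. For $n=m$, (5) shows that it is an $O(\rho(m,m))$-approximation to the best set of $m$ nodes.

*A simpler algorithm.* If a factor $O(\log N)$ is acceptable, a net suffices, and neither $P$ nor $Q$ has to be formed.

**Algorithm 1** (input: $L$, $m$, $\omega$).

1. Set $T=\lceil2h(N)\rceil$. For $O(\log N)$ independent vectors $\zeta$ with independent standard Cauchy entries, compute $f=\exp(\mathrm iQ\zeta/2)$, entrywise, and $Pf$.
2. Let $\hat d(u,v)$ be the average of $1-\operatorname{Re}\big(f(u)\overline{f(v)}\big)$, evaluated when needed. Let $\hat\delta(v)$ be the average of $1-\operatorname{Re}\big((Pf)(v)\overline{f(v)}\big)$.
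3. Scan the nodes. Keep $v$ if $\hat\delta(v)\le1.1\varepsilon$ and $\hat d(v,i)>17\varepsilon$ for all previously kept $i$. Stop if $m+1$ nodes have been kept.

**Proposition 3.** *Algorithm 1 uses $O(\log N)$ solves with matrices $I+tL$ and $O(Nm\log N)$ further operations. With probability at least $1-N^{-2}$, it returns either an interpolation set of $m+1$ nodes at frequency $4\omega$, or a sampling set of at most $m$ nodes at frequency $c\omega/\log N$.*

*Proof.* The Cauchy characteristic function gives $\mathbb E\hat d=1-e^{-d}$. Since $0\le d\le1$, it also gives $(1-1/e)\delta\le\mathbb E\hat\delta\le\delta$. By Hoeffding's inequality, all estimates are within $\varepsilon/10$ of their means with the stated probability.

On this event, kept nodes have $\delta\le1.2\varepsilon/(1-1/e)<2\varepsilon$, and their mutual distances exceed $16\varepsilon$. If the scan finishes, each node with $\delta\le\varepsilon$ is within distance $-\log(1-17.1\varepsilon)<20\varepsilon$ of a kept node. Apply Proposition 2. ∎

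## V. Extremal examples

We now construct graphs on which sums over cliques are more informative than node values. We use the theorem of Erdős and Sachs [24]: for $\Delta,g\ge3$, there is a $\Delta$-regular graph of girth at least $g$ on at most $4\sum_{t=1}^{g-2}(\Delta-1)^t\le\Delta^g$ vertices.

*Proof of Theorem 2.* Write $\rho=\rho(m,n)$. If $\rho<80$, take the complete graph on $N=n+1$ nodes. Measuring the mean shows that $\Lambda_m\ge N$, while $\Omega^\infty(\mathcal S)\le\|L\|\le2N$. This proves the claim in that case.

Otherwise put
$$\ell=\lfloor\rho/40\rfloor\ge2,\qquad\Delta=\ell\lceil8\ell n/m\rceil .$$
Since $\ell\le1+\log m$, we have $\Delta\le9b^2$, and so $\log\Delta\le3(1+\log b)$. Also,
$$4\ell+2\le\frac\rho8\le\frac{\log m}{4(1+\log b)}.$$
Hence $\Delta^{4\ell+2}\le m$. Disjoint copies of an Erdős–Sachs graph give a $\Delta$-regular graph $H$ of girth at least $4\ell+2$ with $m'\in[m/2,m]$ vertices. We call these vertices *points*.

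*The graph.* Partition the neighborhood of each vertex of $H$ into *blocks* of $\ell$ points. Each point lies in $\Delta$ blocks, and the number of blocks is
$$N=m'\Delta/\ell\ge4\ell n.$$
Map each block to the vertex whose neighborhood it came from. This sends a cycle of the point–block incidence graph to a closed non-backtracking walk of the same length in $H$. So the incidence graph has girth at least $4\ell+2$. In particular, two blocks share at most one point.

Let $G$ have the blocks as nodes, with two blocks adjacent when they intersect. It is regular of degree $\ell(\Delta-1)$. If $A$ is the $m'\times N$ incidence matrix, then
$$L=\ell\Delta I-A^\top A .$$
Thus $Lx=\ell\Delta x$ whenever $Ax=0$, and so $\Lambda_m\ge\ell\Delta$.

*A smooth signal that avoids the samples.* Let $|\mathcal S|\le n$. Run a non-backtracking random walk of $2\ell$ steps in the incidence graph, from a uniformly random block. By regularity, each of the $\ell+1$ blocks it visits is uniformly distributed. The walk therefore meets $\mathcal S$ with probability at most $(\ell+1)n/N\le1/2$. Fix a starting block $o$ from which it avoids $\mathcal S$ with probability at least $1/2$.

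The ball of radius $2\ell$ about $o$ in the incidence graph is a tree. For a block $v$ at distance $j\le\ell$ from $o$ in $G$, let $\pi(v)$ be the probability that the whole walk from $o$ avoids $\mathcal S$, given that it passes through $v$. Put
$$x(v)=(1-j/\ell)\,\pi(v),$$
and put $x=0$ on all other blocks. Then $0\le x\le1$, $x_{\mathcal S}=0$ and $x(o)\ge1/2$.

Suppose that $v$ is at distance $j<\ell$. Call its neighbors at distance $j+1$ its children. Their mean value of $\pi$ is $\pi(v)$, so their mean value of $x$ differs from $x(v)$ by at most $1/\ell$. There are at most $\ell\Delta$ children and at most $\Delta-1$ other neighbors. Hence $|(Lx)(v)|\le2\Delta$.

At every other block, $x(v)=0$ and all neighbors have $x\le1/\ell$, so $|(Lx)(v)|\le\Delta$. Since $\ell\ge\rho/80$, we conclude that
$$\Omega^\infty(\mathcal S)\le4\Delta\le4\Lambda_m/\ell\le320\,\Lambda_m/\rho .\qquad∎$$

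## VI. Conclusion

In the maximum norm, the worst-case cost of replacing $m$ linear measurements by $n$ node samples has order $\rho(m,n)$ over all directed graphs with nonnegative weights. The upper bound needs no geometry, symmetry or eigenbasis. It rests on the fact that the resolvents of $L$ are stochastic matrices.

Several questions remain. The constants in the proof are large, and the algorithms have not been tested numerically. Theorem 2 limits the comparison with linear measurements, but does not exclude a constant-factor approximation to the best *set of nodes*. We also do not know the optimal logarithmic factors in Corollary 2.

## Appendix: Properties of maximum-norm proxies

Part (i) below is a classical Landau–Kolmogorov inequality. We include its proof to display the dependence on $k$.

**Proposition 4.** *Let $k\ge1$ and $1\leq m<N$.*

*(i) For $x\ne0$, $\ \|Lx\|/\|x\|\le4ek\,(\|L^kx\|/\|x\|)^{1/k}$.*

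*(ii) $\Lambda_{m,k}\le4k\Gamma_m$.*

*(iii) If $W$ is symmetric, then $\lambda_{m+1}\le(1+\frac12\log N)\Lambda_m$.*

*Proof.* (i) We may assume $k\ge2$ and $\|x\|=1$. Take any $\nu>0$ with $\|L^kx\|\le\nu^k$. The function $f(t)=(e^{-tL}x)(v)$ satisfies $|f|\le1$ and $|f^{(k)}|\le\nu^k$ for $t\ge0$. On $[0,k/(e\nu)]$, its Taylor polynomial of degree $k-1$ at zero is bounded by $1+(k/e)^k/k!\le2$. Markov's polynomial inequality gives $|(Lx)(v)|=|f'(0)|\le4ek\nu$.

(ii) Let $E$ interpolate on $m+1$ nodes at frequency $\gamma>0$. Put $t=1/(2k\gamma)$ and $x=K_t^kEy$. By (3), $\|x-Ey\|\le kt\gamma\|y\|=\|y\|/2$, so $\|x\|\ge\|y\|/2$. Also by (3),
$$\|L^kx\|\le(2/t)^{k-1}\gamma\|y\|\le(4k\gamma)^k\|x\| .$$
These signals form a space of dimension $m+1$, which meets the kernel of every $m\times N$ matrix nontrivially.

(iii) Assume $\lambda_{m+1}>0$, and measure the first $m$ Fourier coefficients. If they vanish, then $x=\int_0^\infty e^{-tL}Lx\,dt$. The integrand has norm at most $\min(1,\sqrt Ne^{-t\lambda_{m+1}})\|Lx\|$. Integration gives the claim. ∎

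## References

[1] A. Anis, A. Gadde and A. Ortega, "Efficient sampling set selection for bandlimited graph signals using graph spectral proxies," *IEEE Trans. Signal Process.*, vol. 64, 2016; arXiv:1510.00297.

[2] I. Pesenson, "Sampling in Paley–Wiener spaces on combinatorial graphs," *Trans. Amer. Math. Soc.*, vol. 360, 2008.

[3] I. Shomorony and A. S. Avestimehr, "Sampling large data on graphs," arXiv:1411.3017.

[4] S. Chen, R. Varma, A. Sandryhaila and J. Kovačević, "Discrete signal processing on graphs: Sampling theory," arXiv:1503.05432.

[5] L. F. O. Chamon and A. Ribeiro, "Greedy sampling of graph signals," arXiv:1704.01223.

[6] G. Puy, N. Tremblay, R. Gribonval and P. Vandergheynst, "Random sampling of bandlimited signals on graphs," arXiv:1511.05118.

[7] A. Sakiyama, Y. Tanaka, T. Tanaka and A. Ortega, "Eigendecomposition-free sampling set selection for graph signals," arXiv:1809.01827.

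[8] A. Jayawant and A. Ortega, "Practical graph signal sampling with log-linear size scaling," arXiv:2102.10506.

[9] A. G. Marques, S. Segarra, G. Leus and A. Ribeiro, "Sampling of graph signals with successive local aggregations," arXiv:1504.04687.

[10] Y. P. Hong and C.-T. Pan, "Rank-revealing QR factorizations and the singular value decomposition," *Math. Comp.*, vol. 58, 1992.

[11] D. Krieg and M. Ullrich, "Approximation of functions: Optimal sampling and complexity," arXiv:2602.02066.

[12] E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Lecture Notes in Math. 1349, Springer, 1988.

[13] D. Krieg, K. Pozharska, M. Ullrich and T. Ullrich, "Sampling projections in the uniform norm," arXiv:2401.02220.

[14] B. Kashin, S. Konyagin and V. Temlyakov, "Sampling discretization of the uniform norm," *Constr. Approx.*, vol. 57, 2023.

[15] S. Neumayer and T. Ullrich, "A sharp bound for sampling widths in the uniform norm: kernel D-optimal designs and oversampling," arXiv:2609.15556.

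[16] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.*, vol. 117, 1967.

[17] R. R. Coifman and S. Lafon, "Diffusion maps," *Appl. Comput. Harmon. Anal.*, vol. 21, 2006.

[18] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, vol. 11, 1983.

[19] I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin, "Disorder, entropy and harmonic functions," *Ann. Probab.*, vol. 43, 2015.

[20] H. P. Rosenthal, "On relatively disjoint families of measures, with some applications to Banach space theory," *Studia Math.*, vol. 37, 1970.

[21] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[22] P. Indyk, "Stable distributions, pseudorandom generators, embeddings, and data stream computation," *J. ACM*, vol. 53, 2006.

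[23] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," in *Proc. NIPS*, 2007.

[24] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, vol. 12, 1963.
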